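# The Price of Sorting a Pair-Scorer for the p-Norm Push

Claude

*Autonomous unpublished manuscript*

**Abstract**

How much p-norm push risk is lost when an arbitrary pair-scorer is turned into a ranking of a finite list, without access to the labels? For exponential loss and finitely supported distributions, Menon and Williamson (2014) showed that the Bayes-optimal pair-scorer is already a difference of scores. We show that away from the optimum the conversion has a price, which is governed by the conditional Bayes risk of the loss. We determine this price up to absolute constants for every $p\ge1$, every list length, and every loss whose partial losses have infimum zero and whose Bayes risk at $1/2$ is positive. On the scale of the $p$th root of the risk, and for list lengths of at least $2^p$, it is $\Theta(\sqrt p)$ for exponential loss, $\Theta(p/\log^2p)$ for logistic loss, and $\Theta(p/\log p)$ for zero-one, hinge and squared loss. The lower bound applies to all randomised procedures, and a deterministic procedure attains it.

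**Keywords:** Bipartite ranking, p-norm push, pair-scorers, conditional Bayes risk, lower bounds

## 1. The problem of sorting a pair-scorer

In bipartite ranking, one orders instances so that the positive ones come first. A *scorer* does so by giving each instance a number. A *pair-scorer* instead gives each ordered pair a number, expressing its confidence that the first instance should precede the second. Pair-scorers can be learned by any method for binary classification, but their preferences may be cyclic. Unless a pair-scorer is *decomposable*, that is, a difference of scores, a further step is needed to extract a ranking from it.

Menon and Williamson (2014) determined when this step is unnecessary at the optimum. They extended the *p-norm push* of Rudin (2009), which emphasises the top of the list, to general losses and pair-scorers. For exponential loss and finite support, they found that its Bayes-optimal pair-scorer is decomposable (their Propositions 14 and 16). As they point out, equivalences of this kind concern exact minimisers, which a learner rarely has. For $p=1$ and zero-one loss, optimality is not needed: QuickSort converts *any* pair-scorer into a random ranking with the same expected risk (Ailon and Mohri, 2008). It is natural to ask how far this extends to other losses and larger $p$.

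We answer this question for finite lists, up to absolute constants on the scale of the $p$-norm. The answer is an integral of the conditional Bayes risk. It is bounded in the length of the list, but for each fixed loss in the class we consider, it is unbounded in $p$.

After fixing definitions (§2), we state the result (§3), construct the lower bound (§4), and give a procedure that matches it (§5). We then show that, for zero-one loss, procedures that do not know $p$ must pay $\Theta(p)$ (§6). Proofs omitted from the body are in Appendix A.

## 2. Preliminary definitions

### 2.1. Notation

A *list* is a finite set $V$ of at least two *items*. For a matrix $X$ and vectors $a,b$ indexed by $V$, we write $X(a,b)=\sum_{v,u}a(v)X(v,u)b(u)$. Items and sets are identified with their indicator vectors, so that $X(v,A)=\sum_{u\in A}X(v,u)$. Similarly, $a(A)=\sum_{u\in A}a(u)$.

### 2.2. Loss functions

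A loss $\ell$ consists of partial losses $\ell_1,\ell_{-1}:\mathbb R\to\mathbb R_+$. Its *conditional Bayes risk* is
$$\underline L(\eta)=\inf_{y\in\mathbb R}\ \eta\,\ell_1(y)+(1-\eta)\,\ell_{-1}(y).$$
We call $\ell$ *admissible* if $\inf\ell_1=\inf\ell_{-1}=0$ and $\underline L(1/2)>0$. All losses below are admissible. We do not require convexity, symmetry or properness. The zero-one loss charges $1/2$ for a prediction of zero.

### 2.3. The push risk

A *labelling* is a nonempty proper subset $A\subset V$, whose members are the positives. Given a pair-scorer $s:V\times V\to\mathbb R$, its *penalty matrix* is
$$G(v,u)=\frac{\ell_1(s(u,v))+\ell_{-1}(s(v,u))}{2}.$$
This is the loss incurred when $v$ is negative and $u$ is positive. For $1\le p<\infty$, let
$$\|G\|_{A,p}=\Big(\sum_{v\notin A}G(v,A)^p\Big)^{1/p}.$$
Under the empirical distribution of the labelled list, the p-norm push risk of Menon and Williamson (2014, §5.1) equals $\|G\|_{A,p}^p/(|A|^p\,|V\setminus A|)$.

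A *ranking* is a linear order on $V$. We identify it with the matrix $\tau$ for which $\tau(v,u)$ is one if $v$ is above $u$, and zero otherwise. Its zero-one push risk is $\|\tau\|_{A,p}^p$ divided by the same normaliser.

**Definition 1** *A* sorter *maps each pair-scorer on a list to a possibly random ranking $\tau$ of that list. It has* factor $c$ *at $p$ if, for every pair-scorer and every labelling $A$,*
$$\mathbb E\,\|\tau\|_{A,p}^p\le c^p\,\|G\|_{A,p}^p .$$
*We write $\mathrm{Price}_\ell(p,n)$ for the infimum of the factors achievable on lists of at most $n$ items.*

A sorter may depend on $\ell$ and $p$, but it does not see $A$.

## 3. The price of sorting

The loss enters the problem through the trade-off that it allows between $G(u,v)$ and $G(v,u)$. For $x,y>0$, define
$$H(x,y)=\frac{x+y}{2}\left(\underline L\Big(\frac{x}{x+y}\Big)+\underline L\Big(\frac{y}{x+y}\Big)\right).$$

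**Lemma 2** *For all items $u,v$, we have $x\,G(u,v)+y\,G(v,u)\ge H(x,y)$. If $u\ne v$, then $H(x,y)$ is the infimum of the left side over the values $s(u,v)$ and $s(v,u)$. In particular, $H$ is symmetric, positively homogeneous, and nondecreasing in each argument.*

**Proof** With $a=s(v,u)$ and $a'=s(u,v)$, the left side is $\frac12\big(x\ell_1(a)+y\ell_{-1}(a)\big)+\frac12\big(y\ell_1(a')+x\ell_{-1}(a')\big)$. Minimise the two terms separately. ■

### 3.1. A formula for the price

Our main result is stated in terms of
$$I_\ell(p)=\frac1p\int_{1/(4p+1)}^{1/2}\frac{\underline L(\eta)+\underline L(1-\eta)}{\eta^2}\,d\eta .$$

**Theorem 3** *There are absolute constants $c_1,c_2>0$ such that, for every admissible loss $\ell$, every $1\le p<\infty$ and every $n\ge2$,*
$$\frac{c_1}{I_\ell(r)}\le \mathrm{Price}_\ell(p,n)\le\frac{c_2}{I_\ell(r)},\qquad r=\min\{p,\log_2n\}.$$
*The upper bound is attained by a deterministic sorter that solves $O(n^2)$ linear programs of size polynomial in $n$.*

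| Loss | $\underline L(\eta)$ | Price for $p\ge2$, $n\ge2^p$ |
|---|---|---|
| Zero-one | $\min\{\eta,1-\eta\}$ | $\Theta(p/\log p)$ |
| Hinge | $2\min\{\eta,1-\eta\}$ | $\Theta(p/\log p)$ |
| Squared | $4\eta(1-\eta)$ | $\Theta(p/\log p)$ |
| Logistic | $-\eta\ln\eta-(1-\eta)\ln(1-\eta)$ | $\Theta(p/\log^2p)$ |
| Exponential | $2\sqrt{\eta(1-\eta)}$ | $\Theta(\sqrt p)$ |

Table 1: The price of sorting for common losses.

The proofs use a discrete version of the integral,
$$\Lambda(p)=\sum_{m=0}^{\lfloor\log_4p\rfloor}H(4^{-m},1/p).$$

**Lemma 4** *For real $p\ge1$ and integer $K\ge1$:*

*(a) $\Lambda(p)\le I_\ell(p)\le14\Lambda(p)$.*

*(b) $p\Lambda(p)$ is nondecreasing, $\Lambda(1)=H(1,1)$, and $\Lambda(p)\le\frac43H(1,1)$.*

*(c) $\sum_{m=0}^KH(4^{-m},1/K)\le3\Lambda(K)$.*

Theorem 3 follows from part (a) together with Propositions 7 and 8 below.

### 3.2. Implications of the formula

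For an admissible loss, $\underline L(\eta)\to0$ as $\eta\to0$ or $\eta\to1$. Hence $I_\ell(p)\to0$, and no fixed admissible loss has a price bounded over all $p$ and $n$. For a proper composite loss, $\underline L$ does not depend on the link. The sigmoid links, which make the optimal pair-scorer of the bipartite risk decomposable, therefore do not change the order of the price.

In particular, the agreement between pair-scorers and scorers for the exponential push does not extend beyond the optimum.

**Corollary 5** *There is an absolute constant $c>0$ such that, for every $p\ge1$, some pair-scorer $s$ on at most $\lceil 2^p\rceil$ items has the following property. For every possibly random scorer $f$, there is a labelling on which the expected exponential p-norm push risk of $f$ exceeds $(c\sqrt p)^p$ times that of $s$.*

**Proof** The pair-scorer $f(u)-f(v)$ has penalty matrix $e^{f(v)-f(u)}$. This dominates $\tau(v,u)$ for any ranking $\tau$ obtained by sorting $f$. Now apply Theorem 3. ■

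On a labelled list the infimum of the push risk is zero, so our lower bound also applies to linear regret bounds. Our upper bound holds for each labelling, and hence in expectation over random lists and labellings. With noisy labels it compares risks, and we do not claim that it compares regrets.

### 3.3. Relation to existing work

Learning preferences and then sorting them was proposed by Cohen et al. (1999). The closest results to ours concern $p=1$ and zero-one loss. Balcan et al. (2008) obtained factor two deterministically. Ailon and Mohri (2008) obtained factor one with QuickSort, and showed that two is optimal without randomisation. They also treated losses that emphasise the top of the list through weights fixed by the ground truth. Those losses are linear in the pairwise errors, whereas the push is not. Proposition 16 shows that neither QuickSort nor sorting by degree has a bounded factor for any $p>1$.

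Regret bounds for bipartite ranking (Gao and Zhou, 2012; Agarwal, 2014; Menon and Williamson, 2014, 2016) start from a scorer, and so involve no sorting step. In classification, the regret bound of a proper loss is governed, for small regret, by $\underline L$ near $1/2$ (Reid and Williamson, 2009). The growth of the price in $p$ is governed by $\underline L$ near the endpoints.

## 4. A lower bound for all sorters

Our example has a few special items and many ordinary ones. Each special item has its own labelling, which forces it down the list. A further labelling makes all the special items positive. On this last labelling, the pair-scorer spreads its errors over different negatives, while any ranking concentrates them on the negatives at the top.

### 4.1. The labellings

Fix integers $K,N\ge1$. The list consists of special items $o_1,\dots,o_K$ and disjoint blocks $Z_0,\dots,Z_K$ with $|Z_i|=N4^i$. The union $Z$ of the blocks has size at most $\frac43N4^K$. The labellings are
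$$A_0=\{o_1,\dots,o_K\},\qquad A_j=Z_0\cup\dots\cup Z_j\cup(A_0\setminus\{o_j\})\quad(1\le j\le K).$$

**Lemma 6** *Let $p,p'\ge1$. If a random ranking satisfies $\mathbb E\|\tau\|_{A_j,p'}\le\theta N4^j$ for all $1\le j\le K$, then $\mathbb E\|\tau\|_{A_0,p}\ge(1-\theta)KN^{1/p}$.*

**Proof** Let $S$ consist of the $N$ highest items of $Z$. If $o_j$ is not below all of $S$, then fewer than $N$ items of $Z$ are above it. At least $N4^j$ items of $Z_0\cup Z_j$ are then below it, so $\|\tau\|_{A_j,p'}\ge N4^j$. This has probability at most $\theta$. Hence the number $J$ of special items below all of $S$ has mean at least $(1-\theta)K$. Finally, $\|\tau\|_{A_0,p}\ge JN^{1/p}$. ■

### 4.2. The pair-scorer

The values of a pair-scorer can be chosen separately for each unordered pair. Fix $\xi>0$, and choose them as follows.

1. If $v\in Z_i$ and $j<i$, make $G(v,u)\le\xi$ for $u\in Z_j$ and, when $j\ge1$, for $u=o_j$. Admissibility allows this.
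2. If $v\in Z_i$ and $j\ge i$, make $G(o_j,v)=\alpha_{j-i}$ and $G(v,o_j)=\beta_{j-i}$, for achievable pairs $(\alpha_m,\beta_m)$ specified below.
3. For $i\ne j$, make $G(o_i,o_j)+G(o_j,o_i)\le H(1,1)+\xi$, using Lemma 2.

Items in the same block always share a label, so their values are irrelevant. Put $\alpha=\sum_{m=0}^K4^{-m}\alpha_m$ and $\beta=\sum_{m=0}^K\beta_m$.

We suppress additive terms that vanish with $\xi$. In each labelling, a negative from $Z$ has total penalty at most $\beta$. In $A_j$, the negative $o_j$ has total penalty at most $\alpha N4^j+KH(1,1)$. Thus, for $1\le j\le K$,
$$\|G\|_{A_0,p}\le\beta|Z|^{1/p},\qquad\|G\|_{A_j,p}\le\alpha N4^j+KH(1,1)+\beta|Z|^{1/p}.\tag{1}$$

**Proposition 7** *With $r=\min\{p,\log_2n\}$, we have $\mathrm{Price}_\ell(p,n)\ge1/(156\,\Lambda(r))$.*

**Proof** Suppose a sorter has factor $c$. By Jensen's inequality, $\mathbb E\|\tau\|_{A,p}\le c\|G\|_{A,p}$.

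If $r<8$, take a list $\{u,v\}$ and add the guarantees for its two labellings. This gives $1\le c\,(G(u,v)+G(v,u))$. By Lemmas 2 and 4(b), $c\ge1/\Lambda(1)\ge1/(8\Lambda(r))$.

Otherwise, take $K=\lfloor r/4\rfloor\ge2$ and $N=K^2$. The list has at most $2K^24^K\le16^K\le n$ items. Using Lemma 2, choose
$$4^{-m}\alpha_m+\beta_m/K\le H(4^{-m},1/K)+\xi .$$
Again suppress terms that vanish with $\xi$. Lemma 4 gives $\alpha\le3\Lambda(K)$, $\beta\le3K\Lambda(K)$ and $H(1,1)\le K\Lambda(K)$. Since $p\ge K\ge2$, we also have $|Z|^{1/p}\le6N^{1/p}\le6K$. Equation 1 becomes
$$\|G\|_{A_0,p}\le18\Lambda(K)KN^{1/p},\qquad\|G\|_{A_j,p}\le\Lambda(K)N(3\cdot4^j+19)\le8\Lambda(K)N4^j .$$
Apply Lemma 6 and let $\xi\to0$, to get $1-8c\Lambda(K)\le18c\Lambda(K)$. Hence $c\ge1/(26\Lambda(K))$. Finally, $r\le6K$, so $\Lambda(K)\le6\Lambda(r)$ by Lemma 4(b). ■

## 5. A sorter that attains the bound

**Proposition 8** *There is an absolute constant $c_3$ such that, for every admissible $\ell$ and every $p\ge1$, a deterministic sorter has factor $c_3/\Lambda(p)$ on all lists. Consequently, $\mathrm{Price}_\ell(p,n)\le2c_3/\Lambda(r)$, where $r=\min\{p,\log_2n\}$.*

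The sorter fills the ranking from the top. When a set of items clearly beats all others, the sorter restricts its choices to that set for a while. Subject to these restrictions, it uses multiplicative weights to ensure that no set of rarely beaten items waits too long.

### 5.1. From penalties to a tournament

Rescaling $\ell$ multiplies $G$ and $\Lambda(p)$ by the same number, so assume $H(1,1)=1$. Set
$$q=p+1,\qquad\Lambda=\Lambda(q),\qquad\delta=10^{-3},\qquad\epsilon=\delta^3\Lambda,\qquad b=20\epsilon .$$
By Lemma 4(b), $1/q\le\Lambda\le4/3$ and $\Lambda\ge\Lambda(p)/2$. We make no attempt to optimise constants. Define
$$F(u,v)=\min\{G(u,v),q\Lambda\},\qquad T(u,v)=\begin{cases}G(u,v)&\text{if }G(u,v)<1/2,\\1-G(v,u)&\text{if }G(v,u)<1/2,\\1/2&\text{otherwise.}\end{cases}$$
Since $G(u,v)+G(v,u)\ge1$, the cases are exclusive, and
$$T(u,v)+T(v,u)=1,\qquad0\le T\le F\le G.$$
In particular, $T(S,S)=|S|^2/2$ for every set $S$. Moreover,
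$$2x\,T(u,v)+F(v,u)/q\ge H(x,1/q)\qquad\text{for }1/q\le x\le1.\tag{2}$$
Indeed, $H(x,1/q)\le\min\{x,\Lambda\}$, which settles the cases $T(u,v)\ge1/2$ and $F(v,u)=q\Lambda$. In the remaining case both entries agree with $G$, and Lemma 2 applies.

### 5.2. Dominant sets and sheltered vectors

Let $R\subseteq V$ be the set of items not yet placed. A nonempty set $E\subseteq R$ is *dominant* in $R$ if $T(u,E)\le b|E|$ for all $u\in R\setminus E$. The set $R$ itself is dominant.

For $k>0$ and $\rho\ge1$, a vector $z:R\to[0,1]$ is *$(k,\rho)$-sheltered* in $R$ if
$$F(S,z)\le\delta\Lambda k\,\big(\rho^{1/q}|S|^{1-1/q}+q\rho\big)\qquad\text{for all }S\subseteq R.$$
This property is preserved when $z$ decreases, $R$ shrinks, or $k$ or $\rho$ increases.

The next lemma is where the quantity $\Lambda$ arises. An item omitted from a large dominant set pays penalties at many scales, and these add up to a constant fraction of $q\Lambda$.

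**Lemma 9** *(a) If $E,E'$ are dominant in $R$, $|E|\le|E'|$ and $u\in R\setminus E'$, then $T(u,E)\le b|E'|+3b|E|$.*

*(b) Let $z$ be $(k,\rho)$-sheltered in $R$. The items of $R$ omitted by at least one dominant set of size at least $4\rho/\Lambda$ have total $z$-mass at most $8\delta k$.*

A set is sheltered when few outsiders have a large penalty against it. For $B\subseteq R$, we count these outsiders by
$$\mu_k(B,R)=\sum_{v\in R\setminus B}\min\Big\{1,\frac{F(v,B)}{\epsilon k}\Big\}^q .$$

**Lemma 10** *If $1\le|B|\le2k$ and $\rho\ge2\,(|B|+\mu_k(B,R))/\delta$, then $B$ is $(k,\rho)$-sheltered in $R$.*

### 5.3. The sorter

For an integer $1\le k\le|R|$, let $\Pi_k$ be the set of distributions on $R$ with all masses at most $1/k$. By the minimax theorem, some $\omega\in\Pi_k$ satisfies $T(\omega,\nu)\ge1/2$ for every $\nu\in\Pi_k$. Fix such an $\omega$. The *committee* of size $k$ consists of the $k$ items of largest $\omega$-mass, with ties broken arbitrarily.

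A nonempty set $W\subseteq R$ is a *gate* in $R$ if both of the following hold:

- $T(u,W)\le15\epsilon|W|$ for every $u\in R\setminus W$.
- Some $z:R\to[0,1]$, supported on $W$ and with $z(W)\ge\frac78|W|$, is $(2|W|,\,8|W|/\delta)$-sheltered in $R$.

A bound on the sum of the $j$ largest entries of a vector has a linear description of polynomial size. Computing a committee and testing a gate are therefore linear programs of polynomial size.

Start with $R_1=V$ and weights $w\equiv0$. At step $t=1,\dots,|V|$, do the following.

1. For each $k\le|R_t|$, compute the committee $C_{t,k}$ of size $k$ in $R_t$, and add $k^{-3}$ to the weight of each member. Let $W_{t,k}=\{v\in R_t:T(v,C_{t,k})>7\epsilon k\}$. If this is a gate in $R_t$, declare it *open* during steps $t,\dots,t+\lceil|W_{t,k}|/4\rceil-1$.
2. Let $U_t$ be the set of items of $R_t$ that belong to every open gate. Place in position $t$ an item $x_t\in U_t$ such that $\sum_{u\in U_t}w(u)\,(T(x_t,u)-\frac12)\ge0$.
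3. Multiply $w(u)$ by $\frac32-T(x_t,u)$ for each $u\in U_t$. Then multiply all weights by $0.98$, and set $R_{t+1}=R_t\setminus\{x_t\}$.

The distribution $\omega$ is a capped version of the maximal lottery (Fishburn, 1984). The weight update borrows from prediction with sleeping experts (Freund et al., 1997) and with shifting experts (Herbster and Warmuth, 1998).

**Lemma 11** *If a gate $W$ is open at step $t$, then $W\cap R_t$ is dominant in $R_t$ and has more than $\frac34|W|$ items. The set $U_t$ is nonempty, a valid $x_t$ exists, and the total weight never exceeds $100$.*

### 5.4. Analysis of the sorter

We will apply the next two lemmas with $B$ the set of unplaced positives. The first says that if $B$ has very few challengers, then no other outsider can be placed next. The second says that the wait for $B$ is controlled by the number of its challengers.

**Lemma 12** *Let $B\subseteq R_t$ have size $k\ge1$, and suppose $\mu_k(B,R_t)\le\epsilon^2k$. Then either $x_t\in B$ or $F(x_t,B)>\epsilon k$.*

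**Lemma 13** *Let $B$ be $(k,\rho)$-sheltered in $R_t$, where $\rho\ge1000$, and let $\Delta=\lceil2q\rho\rceil$. Then fewer than $k$ items of $B$ are placed at step $t+3\Delta$ or later.*

**Proof [Proposition 8]** Fix a labelling $A$, and let $k_t=|A\cap R_t|$. Then $\|\tau\|_{A,p}^p=\sum_{t:\,x_t\notin A}k_t^p$. For $\kappa\in\{1,2,4,\dots\}$, let *phase $\kappa$* consist of the steps with $\kappa\le k_t<2\kappa$, and put
$$m_\kappa=\sum_{v\notin A}\min\Big\{1,\frac{G(v,A)}{\epsilon\kappa}\Big\}^q .$$
We claim that at most $54\,q\,m_\kappa/(\delta\epsilon^2)$ negatives are placed in phase $\kappa$.

If $m_\kappa\le\epsilon^2\kappa$, then Lemma 12 applies to $A\cap R_t$ at every step of the phase. Each negative placed contributes $1$ to $m_\kappa$, so there are at most $m_\kappa$ of them.

If $m_\kappa>\epsilon^2\kappa$, consider the first step $t$ of the phase. By Lemma 10, $A\cap R_t$ is $(\kappa,\rho)$-sheltered for $\rho=2(2\kappa+m_\kappa)/\delta$. Here $1000\le\rho\le6m_\kappa/(\delta\epsilon^2)$. By Lemma 13, the phase lasts at most $3\lceil2q\rho\rceil\le9q\rho$ steps. This proves the claim.

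For $y\ge0$, summing the geometric series on either side of $y$ gives $\sum_\kappa\kappa^p\min\{1,y/\kappa\}^{p+1}\le4y^p$. Therefore
$$\|\tau\|_{A,p}^p\le\frac{54q}{\delta\epsilon^2}\sum_\kappa(2\kappa)^pm_\kappa\le\frac{216q}{\delta\epsilon^2}\Big(\frac2\epsilon\Big)^p\|G\|_{A,p}^p .$$
Since $\epsilon\ge\delta^3/q$ and $q^{1/p}\le2$, the $p$th root of $216q/(\delta\epsilon^2)$ is bounded by an absolute constant. Also $2/\epsilon\le4/(\delta^3\Lambda(p))$. This proves the first statement.

If $p>r=\log_2n$, run the sorter with $r$ in place of $p$. The second statement follows from $\|\tau\|_{A,p}\le\|\tau\|_{A,r}$ and $\|G\|_{A,r}\le n^{1/r}\|G\|_{A,p}=2\|G\|_{A,p}$. ■

## 6. Sorters that do not know p

The sorter above is tuned to $p$. We now show that some tuning is necessary. In this section $\ell$ is the zero-one loss, so $G(u,v)+G(v,u)=1$, and factors refer to lists of all lengths.

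### 6.1. The cost of using one sorter for all p

**Proposition 14** *If a sorter has a finite factor $c_0$ at some $p_0>1$, then its factor at every $p\ge1$ is at least $p/(32\lceil\log_4(4c_0)\rceil)$.*

**Proof** The two-item list shows that $c_0\ge1$. Let $d=\lceil\log_4(4c_0)\rceil$. Use the construction of §4 with $\xi=0$ and $K=\lfloor p\rfloor$. Take $(\alpha_m,\beta_m)=(0,1)$ for $m<d$, and $(1,0)$ otherwise. Then $\alpha\le\frac43 4^{-d}$ and $\beta\le d$.

Since $p_0>1$, Equation 1 gives $\|G\|_{A_j,p_0}\le2\cdot4^{-d}N4^j$ for all $j\ge1$ once $N$ is large enough. Lemma 6 then applies with $\theta=1/2$, so $\mathbb E\|\tau\|_{A_0,p}\ge pN^{1/p}/4$. On the other hand, $\|G\|_{A_0,p}\le8dN^{1/p}$. ■

A familiar sorter attains linear growth. A *Kemeny ranking*, or minimum feedback arc set ranking, minimises the total disagreement $\sum_{u,v}\tau(v,u)G(u,v)$.

**Proposition 15** *Every Kemeny ranking satisfies, for all $p\ge1$ and all labellings $A$,*
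$$\|\tau\|_{A,p}\le\frac{\|G\|_{A,p}}{1-2^{-1/p}}\le2p\,\|G\|_{A,p}.$$

The best growth achievable by a single sorter is thus $\Theta(p)$, and knowing $p$ saves a factor of order $\log p$.

### 6.2. Relation to existing work

At $p=1$, Proposition 15 recovers the factor two of Balcan et al. (2008). Kemeny rankings are NP-hard to compute (Alon, 2006). The efficient sorters known for $p=1$ are QuickSort with random pivots, and sorting by the degree $G(v,V)$. Neither extends to larger $p$.

**Proposition 16** *Neither QuickSort nor sorting by degree has a finite factor at any $p>1$.*

## 7. Conclusion

For every admissible loss, we determined the order of the price of converting a pair-scorer into a ranking of a finite list under the p-norm push. The price is the reciprocal of an integral of the conditional Bayes risk. It is unbounded in $p$ even for exponential loss, whose optimal pair-scorer needs no conversion. It remains open whether the same order can be attained with practical constants and nearly linearly many evaluations of the pair-scorer.

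## References

S. Agarwal. Surrogate regret bounds for bipartite ranking via strongly proper losses. *Journal of Machine Learning Research*, 15:1653–1674, 2014.

N. Ailon and M. Mohri. An efficient reduction of ranking to classification. In *Conference on Learning Theory (COLT)*, 2008.

N. Alon. Ranking tournaments. *SIAM Journal on Discrete Mathematics*, 20(1):137–142, 2006.

M.-F. Balcan, N. Bansal, A. Beygelzimer, D. Coppersmith, J. Langford, and G. B. Sorkin. Robust reductions from ranking to classification. *Machine Learning*, 72:139–153, 2008.

W. W. Cohen, R. E. Schapire, and Y. Singer. Learning to order things. *Journal of Artificial Intelligence Research*, 10:243–270, 1999.

P. C. Fishburn. Probabilistic social choice based on simple voting comparisons. *Review of Economic Studies*, 51(4):683–692, 1984.

Y. Freund, R. E. Schapire, Y. Singer, and M. K. Warmuth. Using and combining predictors that specialize. In *Symposium on Theory of Computing (STOC)*, 1997.

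W. Gao and Z.-H. Zhou. On the consistency of AUC pairwise optimization. arXiv:1208.0645, 2012.

M. Herbster and M. K. Warmuth. Tracking the best expert. *Machine Learning*, 32:151–178, 1998.

A. K. Menon and R. C. Williamson. Bayes-optimal scorers for bipartite ranking. In *Conference on Learning Theory (COLT)*, 2014.

A. K. Menon and R. C. Williamson. Bipartite ranking: a risk-theoretic perspective. *Journal of Machine Learning Research*, 17(195):1–102, 2016.

M. D. Reid and R. C. Williamson. Surrogate regret bounds for proper losses. In *International Conference on Machine Learning (ICML)*, 2009.

C. Rudin. The p-norm push: a simple convex ranking algorithm that concentrates at the top of the list. *Journal of Machine Learning Research*, 10:2233–2271, 2009.

## Appendix A. Proofs

**Proof [Lemma 4]** (a) Let $J=\int_{1/p}^4H(x,1/p)\,dx/x$. Substituting $\eta=1/(px+1)$ gives
$$J=\frac1p\int_{1/(4p+1)}^{1/2}\frac{\underline L(\eta)+\underline L(1-\eta)}{2\eta^2(1-\eta)}\,d\eta,$$
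so $J\le I_\ell(p)\le2J$. Let $M=\lfloor\log_4p\rfloor$. For $0\le m\le M$ and $x\in[4^{-m},4^{1-m}]$, the value $H(x,1/p)$ lies between $H(4^{-m},1/p)$ and four times that number. The remaining interval $[1/p,4^{-M}]$ contributes at most $\Lambda(p)\ln4$ to $J$. Thus $\Lambda(p)\ln4\le J\le5\Lambda(p)\ln4$.

(b) We have $p\Lambda(p)=\sum_mH(p4^{-m},1)$. Both the terms and their number are nondecreasing in $p$. For the last claim, use $H(x,1/p)\le xH(1,1)$ for $x\ge1/p$.

(c) Let $M=\lfloor\log_4K\rfloor$. The terms with $m\le M$ sum to $\Lambda(K)$. By monotonicity, the next $M+1$ terms sum to at most $\Lambda(K)$. There are at most $K$ further terms, and each is at most $H(K^{-2},K^{-1})=H(1,1/K)/K\le\Lambda(K)/K$. ■

**Proof [Lemma 9]** (a) Let $X=E\setminus E'$ and $Y=E'\setminus E$, so that $|X|\le|Y|$ and $|E'|\le|E|+|Y|$. By dominance,
$$|X||Y|=T(X,Y)+T(Y,X)\le b|E'||X|+b|E||Y|\le2b|E||Y|+b|X||Y|.$$
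Hence $|X|\le3b|E|$, which also holds if $Y$ is empty. Now use $T(u,E)\le T(u,E')+|X|$.

(b) Let $M\ge0$ be the largest integer with $4^M\le\min\{q,4/\Lambda\}$. A term of $\Lambda(q)$ with index $m>M$ is at most $4^{-m}$, and $4^{-m}<\Lambda/4$. These terms sum to at most $\Lambda/3$, so
$$\sum_{m=0}^MH(4^{-m},1/q)\ge2\Lambda/3 .$$
For each $i\ge0$ with $2^i\rho\le|R|$, let $E_i$ be a smallest dominant set of size at least $2^i\rho$.

Suppose $u$ is omitted by a dominant set $E'$ with $|E'|\ge4\rho/\Lambda$. Let $j$ be the largest integer with $2^j\rho\le|E'|$, so that $j\ge M$. For $0\le m\le M$, the set $E=E_{j-m}$ satisfies $|E|\le|E'|\le2^{m+1}|E|$. Part (a) gives $T(u,E)\le5b\,2^m|E|$. Averaging Equation 2 over $v\in E$, with $x=4^{-m}$, gives
$$F(E,u)/|E|\ge q\big(H(4^{-m},1/q)-10b\,2^{-m}\big).$$
Summing over $m$,
$$\sum_iF(E_i,u)/|E_i|\ge q\,(2\Lambda/3-20b)\ge q\Lambda/2 .$$
On the other hand, since $z$ is sheltered and $1-2^{-1/q}\ge1/(2q)$,
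$$\sum_iF(E_i,z)/|E_i|\le\delta\Lambda k\sum_{i\ge0}\big(2^{-i/q}+q2^{-i}\big)\le4\delta\Lambda kq .$$
Comparing the last two displays bounds the mass of the omitted items by $8\delta k$. ■

**Proof [Lemma 10]** Write $\mu=\mu_k(B,R)$, and fix $S\subseteq R$. At most $|B|+\mu$ items $v$ lie in $B$ or have $F(v,B)>\epsilon k$. Each has $F(v,B)\le2kq\Lambda$, so together they contribute at most $\delta\Lambda k\,q\rho$ to $F(S,B)$. By Hölder's inequality, the other items of $S$ contribute at most $\epsilon k\,\mu^{1/q}|S|^{1-1/q}\le\delta\Lambda k\,\rho^{1/q}|S|^{1-1/q}$. ■

**Proof [Lemma 11]** We argue by induction on $t$. Let $W$ be open at step $t$, and write $W'=W\cap R_t$ for its *remainder*. Fewer than $|W|/4$ items have been placed since $W$ opened, so $|W'|>\frac34|W|$. For $u\in R_t\setminus W'$, we have $T(u,W')\le15\epsilon|W|\le b|W'|$. Thus $W'$ is dominant.

If no gate is open, then $U_t=R_t$. Otherwise, let $W$ be an open gate with the smallest remainder $W'$, and let $z$ be the vector certifying that it is a gate. Then $z(W')\ge\frac58|W|$. Put $N=32|W|/(\delta\Lambda)$.

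By Lemma 9(b), the items omitted by remainders of size at least $N$ have $z$-mass at most $16\delta|W|$. Let $X$ be the set of items of $W'$ omitted by a remainder of size less than $N$. By Lemma 9(a), each $u\in X$ satisfies
$$T(u,W')\le bN+3b|W'|\le(640\delta^2+60\epsilon)|W|\le|W|/100 .$$
Hence $|X|^2/2=T(X,X)\le|X||W|/100$, and $|X|\le|W|/50$. Since $16\delta+1/50<5/8$, some item of $W'$ belongs to $U_t$.

The identity $\sum_{x,u\in U_t}w(x)w(u)(T(x,u)-\frac12)=0$ shows that a valid $x_t$ exists. If $w$ vanishes on $U_t$, every choice is valid. By the choice of $x_t$, the first multiplication in part 3 does not increase the total weight. Part 1 adds at most $\sum_kk^{-2}<2$ to it. Since $0.98\cdot100+2=100$, the total never exceeds $100$. ■

**Proof [Lemma 12]** Write $C=C_{t,k}$ and $W=W_{t,k}$. Call $v\in R_t\setminus B$ *heavy* if $F(v,B)>\epsilon k$, and *light* otherwise. There are at most $\epsilon^2k$ heavy items. Lemma 17(b) in Appendix B gives $|C\setminus B|=|B\setminus C|\le6\epsilon k$.

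A light item has $T(v,C)\le7\epsilon k$, so $W$ contains only members of $B$ and heavy items. It therefore suffices to prove that $W$ is a gate, since then $x_t\in W$.

We have $|W\setminus C|\le6\epsilon k+\epsilon^2k\le7\epsilon k$. The set $X=C\setminus W$ satisfies $|X|^2/2\le T(X,C)\le7\epsilon k|X|$, so $|W|\ge(1-14\epsilon)k>0$. For $u\in R_t\setminus W$,
$$T(u,W)\le T(u,C)+|W\setminus C|\le14\epsilon k\le15\epsilon|W| .$$
Let $z$ be the indicator of $B\cap W$. Its mass is at least $|W|-\epsilon^2k\ge\frac78|W|$. By Lemma 10, $B$ is $(k,4k/\delta)$-sheltered. Since $k\le2|W|$, the vector $z$ is $(2|W|,8|W|/\delta)$-sheltered. ■

**Proof [Lemma 13]** Let $B'$ be the set of items of $B$ placed at step $t+3\Delta$ or later, and suppose $|B'|\ge k$. Since $\Delta\ge2q\rho$ and $\Lambda\le4/3$, shelteredness gives
$$T(S,B')\le2\delta k|S|\qquad\text{for all }S\subseteq R_t\text{ with }|S|\ge\Delta.\tag{3}$$
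The set $R_{t+\Delta}$ has more than $\Delta$ items, so the committee $C_{t+\Delta,\Delta}$ exists. Let $B''=B'\cap C_{t+\Delta,\Delta}$. By Lemma 17(a) and Equation 3, $|B''|\ge(1-4\delta)k$.

For $u\in B''$, put $e(u)=\sum_{i=t}^{t+3\Delta-1}T(x_i,u)$. Equation 3 gives $\sum_{u\in B''}e(u)\le6\delta k\Delta$. For each such $u$, each of the $\Delta$ steps $i\in\{t+\Delta,\dots,t+2\Delta-1\}$ has at least one of the following types.

*Type 1: $u\in U_i$.* Suppose there are $f$ such steps. The item $u$ receives weight $\Delta^{-3}$ at step $t+\Delta$. Since $\frac32-y\ge\frac32\cdot3^{-y}$ on $[0,1]$, Lemma 11 gives
$$\Delta^{-3}\cdot0.98^{\Delta}\cdot(3/2)^f\cdot3^{-e(u)}\le100 .$$
Taking logarithms and using $\Delta\ge1000$,
$$f\le3e(u)+\Delta/20+2.5\ln(100\Delta^3)\le3e(u)+\Delta/5 .$$

*Type 2: $u$ is omitted by an open gate $W$ with $|W|\le4\Delta$.* This gate is open for an interval of $l=\lceil|W|/4\rceil\le\Delta$ steps, contained in $\{t,\dots,t+3\Delta-1\}$. The items placed during that interval are distinct members of $W$, and $T(u,W)\le15\epsilon|W|\le60\epsilon l$. The interval therefore contributes at least $2l/3$ to $e(u)$.

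Among all such intervals, choose a minimal subfamily with the same union. It covers each step at most twice, so its total length is at most $3e(u)$. Hence $u$ has at most $3e(u)$ steps of this type.

*Type 3: $u$ is omitted by an open gate $W$ with $|W|>4\Delta$.* By Lemma 11, $W\cap R_i$ is dominant, and its size exceeds $3\Delta\ge4\rho/\Lambda$. By Lemma 9(b), any one step has this type for at most $8\delta k$ items of $B''$.

Summing over $u\in B''$ gives
$$\tfrac45\Delta|B''|\le6\sum_{u\in B''}e(u)+8\delta k\Delta\le44\,\delta k\Delta .$$
Thus $|B''|\le55\delta k$, which contradicts $|B''|\ge(1-4\delta)k$. ■

**Proof [Proposition 15]** Number the positives $u_1,\dots,u_k$ from the bottom of $\tau$ upwards. For a negative $v$, let $h_v=\tau(v,A)$, so that the positives below $v$ are exactly $u_1,\dots,u_{h_v}$.

Fix $j$, and move $u_j,\dots,u_k$ to the top, preserving their relative order and that of the other items. This reverses exactly the pairs $(v,u_i)$ with $v\notin A$ and $j\le i\le h_v$. By optimality of $\tau$,
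$$\sum_{v\notin A}\ \sum_{j\le i\le h_v}\big(G(v,u_i)-\tfrac12\big)\ge0 .$$
Let $a_0=0$ and $a_i=i^p-(i-1)^p$ for $i\ge1$. Multiply the inequality by $a_j-a_{j-1}\ge0$ and sum over $j$, to get
$$\sum_{v\notin A}\sum_{i\le h_v}a_iG(v,u_i)\ge\tfrac12\|h\|_p^p .$$
Let $d_v=\sum_{i\le h_v}G(v,u_i)$, which is at most $\min\{h_v,G(v,A)\}$. Since $0\le G\le1$ and $y^{p-1}$ is nondecreasing,
$$\sum_{i\le h_v}a_iG(v,u_i)=\int_0^{h_v}p\,y^{p-1}G(v,u_{\lceil y\rceil})\,dy\le h_v^p-(h_v-d_v)^p .$$
It follows that $\|h-d\|_p\le2^{-1/p}\|h\|_p$. By the triangle inequality, $(1-2^{-1/p})\|h\|_p\le\|d\|_p\le\|G\|_{A,p}$. Finally, $1-2^{-1/p}\ge1/(2p)$. ■

**Proof [Proposition 16]** Say that $v$ *beats* $u$ if $G(v,u)=1$. Both examples have $k$ positives $u_1,\dots,u_k$.

For QuickSort, let $u_i$ beat $u_j$ whenever $i<j$. Add one negative, which beats $u_1$ and is beaten by the other positives. Then $\|G\|_{A,p}=1$. With probability $1/(k+1)$ the first pivot is $u_1$, and the negative is placed first. Thus $\mathbb E\|\tau\|_{A,p}^p\ge k^p/(k+1)$.

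For sorting by degree, take a set $S$ of $k$ negatives, and groups $Y_1,\dots,Y_k$ of $k+1$ negatives each. The members of $Y_i$ beat $u_i$, and otherwise positives beat negatives. The members of $S$ beat the members of every $Y_i$. All remaining entries of $G$ are $1/2$.

Each positive has degree $k^2+3k/2-1$, and each member of $S$ has degree $k^2+3k/2$. Hence $\|\tau\|_{A,p}^p\ge k^{p+1}$, whereas $\|G\|_{A,p}^p=k(k+1)$.

In both cases the ratio of risks is at least $k^p/(k+1)$, which is unbounded in $k$. ■

## Appendix B. A lemma on committees

**Lemma 17** *Let $C$ be the committee of size $k$ in $R$, and let $B\subseteq R$.*

*(a) $|B\setminus C|\le\frac2k\max\{T(S,B):S\subseteq R,\ |S|=k\}$.*

*(b) If $|B|=k$, and at most $\epsilon^2k$ items $v\in R\setminus B$ have $T(v,B)>\epsilon k$, then $|C\setminus B|\le6\epsilon k$.*

**Proof** Let $\omega$ be the distribution defining $C$.

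(a) Take $u\in R\setminus C$. Then $\omega(u)<1/k$, since otherwise $k+1$ items would have mass $1/k$. Since $T(\omega,\omega)=1/2$, some $v$ in the support of $\omega$ has $T(\omega,v)\ge1/2$. If $T(\omega,u)<1/2$, moving a little mass from $v$ to $u$ would give $\nu\in\Pi_k$ with $T(\omega,\nu)<1/2$, which is impossible. Hence $T(\omega,B)\ge|B\setminus C|/2$. The claim follows because $\omega$ is a mixture of uniform distributions on sets of size $k$.

(b) Let $\nu$ be uniform on $B$, let $\omega_B$ be the restriction of $\omega$ to $B$, and let $a=\omega(R\setminus B)$. The vector $\nu-\omega_B$ is nonnegative and has mass $a$, so
$$T(\omega_B,\nu)\le(1-a)^2/2+a(1-a)=(1-a^2)/2 .$$
The exceptional items have $\omega$-mass at most $\epsilon^2$, so $T(\omega-\omega_B,\nu)\le\epsilon a+\epsilon^2$. Since $T(\omega,\nu)\ge1/2$, we obtain $a^2\le2\epsilon a+2\epsilon^2$, and thus $a\le3\epsilon$. Finally,
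$$1-a=\omega(B)\le\omega(C)\le|C\cap B|/k+a,$$
which gives $|C\setminus B|\le2ak\le6\epsilon k$. ■
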